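# THREE EXPECTILES LET REWARD NOISE SUSTAIN THE REPRESENTATION OF A TWO-STATE LINEAR NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional reinforcement learning (dRL) networks keep two states apart when their reward distributions differ, while classical RL (cRL) networks merge states with equal means and then transfer slowly. We ask what happens when the distributions are identical and rewards arrive one at a time. We study a two-layer linear network on two states, trained on the true expectile loss with bounded rewards, zero-balanced initial weights, a cap on the weight norm and a small constant learning rate $\eta$. The answer depends on the number of expectile heads and has the same threshold as Pólya's theorem on random walks. In cRL, the hidden separation of the states decays exponentially. If the heads' prediction errors are linearly independent, two heads cannot hold the separation at order $\sqrt\eta$, whereas three or more hold it there with high probability at every sufficiently late trial. The time that gradient flow needs to learn a later task then stays of order $\log(1/\eta)$, while in cRL it grows at least linearly with pre-training. For binary rewards the errors at the optimum have rank one. We show that three heads still prevent collapse, with a weaker polynomial bound, because each head forgets past rewards at its own rate.

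## 1 INTRODUCTION

Many cues predict nothing when an agent first meets them, and some of them matter later. A learner that has erased such a cue from its representation must rebuild it before using it. Anonymous (2027) quantified this cost in a two-layer linear network. When two states have equal mean rewards, a classical RL (cRL) network merges them, and the time it needs for a later task grows with the logarithm of pre-training time. A distributional RL (dRL) network, which predicts several expectiles of the reward (Rowland et al., 2019), avoids this penalty if the expectiles of the two states differ. This leaves a question: does dRL have any advantage when the reward distributions do not differ at all?

Animal learning poses the same problem. Exposure to cues that are uncorrelated with an outcome slows later conditioning, an effect called learned irrelevance (Baker & Mackintosh, 1977). If dopamine neurons carry a distributional code (Dabney et al., 2020), we would like to know how that code changes the cost of such exposure.

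Under full-batch training the answer is negative. The input–output covariance is zero, and the representation collapses however many heads there are. An online learner, however, receives individual rewards. Each reward produces a scalar reward prediction error (RPE) in cRL and a vector of RPEs in dRL. These errors drive a random walk of the readout weights, and collapse requires this walk to approach the origin. Random walks are recurrent in one and two dimensions and transient in three (Pólya, 1921).

We turn this observation into theorems about the discrete-time learning rule on two states, with bounded rewards, capped weights and a small learning rate. Our contributions are: (i) for linearly independent RPEs, a proof that three heads sustain a hidden separation of order $\sqrt\eta$ and that two do not (Sec. 3); (ii) a proof that three heads also prevent collapse for binary rewards, where that independence fails (Sec. 4); and (iii) asymptotic transfer times, which grow at least linearly with pre-training in cRL and, for linearly independent RPEs, remain bounded in probability with three or more heads (Sec. 5). All proofs are in the Appendix.

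## 2 BACKGROUND AND THEORETICAL SETUP

### 2.1 The network and its online learning rule

We use the network $\hat y=W_2W_1x+b$ of Anonymous (2027), with two equiprobable states and noise-free inputs $x=\pm1$. It has $M$ heads with asymmetries $0<\tau_1<\dots<\tau_M<1$. On the expectile loss, head $m$ converts a residual $v$ into the RPE

$$\psi_m(v)=\begin{cases}2\tau_m v,& v\ge0,\\ 2(1-\tau_m)v,& v<0.\end{cases}$$

The cRL network is the case $M=1$, $\tau_1=\frac12$.

Zero-balanced weights, $W_1W_1^\top=W_2^\top W_2$, have the form $W_1=a\omega$ and $W_2=u\omega^\top$. Here $\omega$ is a unit vector in the hidden layer, $a\in\mathbb R$, $u\in\mathbb R^M$ and $|u|=|a|$. Gradient steps preserve $\omega$, so at any width the weights are described by $z=(a,u)$. The prediction is $xp+b$ with $p=au$, and the hidden separation of the two states is $\Delta h=2|a|$.

On each trial the network receives an independent pair $(x,r)$ with $|r|\le1$ and takes one gradient step:

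$$\delta=\psi(r\mathbf 1-b-xp),\qquad g=x\delta,\qquad z\leftarrow z+\eta\,\hat g z,\qquad b\leftarrow b+\eta\,\delta. \tag{1}$$

Here $\psi$ acts coordinatewise, and for any $g\in\mathbb R^M$ the symmetric matrix $\hat g$ is defined by $\hat gz=(g^\top u,\;ag)$. If a step gives $|z|>1$, we rescale $z$ to unit norm. This cap rules out blow-up during arbitrarily long training. We start from $b_0=0$ and any zero-balanced $z_0$ with $0<|z_0|\le1$.

Throughout, $c$ and $K$ are positive constants that may change from line to line. They depend only on the reward distributions and the asymmetries, and $\eta$ is always smaller than such a constant.

### 2.2 The uninformative task

In the *uninformative task*, the reward has the same distribution $P$ in both states, with variance $\sigma^2>0$. Let $e$ be its expectile vector, so that $\delta^0=\psi(r\mathbf 1-e)$ has mean zero. The optimum is $p=0$, $b=e$, and the RPE covariance there is

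$$C=\mathbb E[\delta^0\delta^{0\top}].$$

We consider two classes of reward distributions.

**(N)** The RPEs are linearly independent, that is, $C$ is positive definite.

**(F)** $P$ has finitely many outcomes, and none equals an expectile $e_m$ with $\tau_m\ne\frac12$.

Condition (N) holds for every $M$ if the support of $P$ is an interval (App. A). Condition (F) holds for every binary reward, since the expectiles lie strictly between the two outcomes.

## 3 HOW REWARD NOISE AFFECTS THE HIDDEN REPRESENTATION

Without sampling noise, the number of heads makes no qualitative difference. Under gradient flow on the uninformative task, $\Delta h^2$ decays like $1/t$ for every $M$ (App. A). Sampling changes this in opposite directions for the two kinds of network.

### 3.1 Noise accelerates collapse in cRL

**Theorem 1.** *Suppose that the two states have equal mean rewards and that the pooled reward has variance $\sigma^2>0$. In the cRL network, almost surely for all sufficiently large $n$,*

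$$\tfrac1n\log\Delta h_n=-\tfrac12\eta^2\sigma^2+O(\eta^3).$$

This is an instance of the stochastic collapse described by Chen et al. (2023) and Ziyin et al. (2023). We record it as a baseline, with a proof that includes the learned bias (App. B).

### 3.2 Noise sustains the representation from three heads onward

By Eq. (1), the readout $u$ moves by $\eta ag$. Near the optimum, $g$ has mean close to zero and covariance close to $C$. The whitened readout $C^{-1/2}u$ therefore takes nearly isotropic steps in $\mathbb R^M$, and the encoder $a$ only sets their length. With $R=u^\top C^{-1}u$, the leading noise term in the expected change of $\log R$ is

$$(M-2)\,\eta^2\,\frac{a^2}{R}. \tag{2}$$

Its sign does not depend on $C$. The next theorem shows that this sign governs the full system, in which the encoder and the bias also move and the loss pulls $p$ towards zero.

**Theorem 2.** *Consider the uninformative task under (N).*

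*(a) If $M=2$, then for every $\varepsilon>0$,*

$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \frac1n\sum_{j<n}\Pr\big(\Delta h_j\ge\varepsilon\sqrt\eta\big)=0.$$

*(b) If $M\ge3$, there is a constant $K$ with the following property. For every $\varepsilon>0$ there are $K_\varepsilon,\eta_\varepsilon>0$ such that, for all $\eta\le\eta_\varepsilon$ and all $n\ge n_0:=K\eta^{-2}\log\frac1{\eta|z_0|}$,*

$$\Pr\big(K_\varepsilon^{-1}\sqrt\eta\le\Delta h_n\le K_\varepsilon\sqrt\eta\big)\ge1-\varepsilon.$$

The proof is in App. C. Part (b) holds uniformly over arbitrarily long training, and it shows that noise builds a separation if the initial one is much smaller than $\sqrt\eta$.

The heads need not be very different. The asymmetries $0.49$, $0.5$ and $0.51$ give almost perfectly correlated RPEs. For uniformly distributed rewards they nevertheless satisfy (N), so they prevent collapse once $\eta$ is small enough. Correlation affects the constants and leaves the threshold at three.

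## 4 BINARY REWARDS AND THE MEMORY OF THE HEADS

A reward with $k$ outcomes gives $\operatorname{rank}C\le k-1$. For the two-point rewards used by Anonymous (2027), $C$ has rank one, and Sec. 3 might suggest that a dRL network then behaves like a cRL network.

The learned bias changes this. Each $b_m$ is a running estimate of an expectile, with its own learning rate. During a run of maximal rewards, and with $p=0$, the RPE of head $m$ shrinks by the factor $1-2\eta\tau_m$ on each trial. These factors are distinct, so $M$ consecutive RPE vectors form a rescaled Vandermonde matrix and span $\mathbb R^M$. The additional directions have very little variance, but the sign in Eq. (2) is insensitive to that.

**Theorem 3.** *Consider the uninformative task under (F), with $M\ge3$. There are constants $c,K$ such that, for all sufficiently small $\eta$,*

$$\limsup_{n\to\infty}\Pr\big(|z_n|\le\eta^K\big)\le\eta
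\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac1n\sum_{j<n}\Pr\big(\Delta h_j\ge\eta^K\big)\ge c.$$

By Theorem 1, the corresponding limits for cRL are $1$ and $0$. Even a coin-flip reward therefore keeps a three-head network from collapsing. The difficulty in the proof (App. D) is that the noise is correlated across trials and its covariance can degenerate as $\eta\to0$. We handle this by bounding all moments of the whitened RPEs uniformly in $\eta$.

## 5 CONSEQUENCES FOR TRANSFER LEARNING

We now pre-train for $T_1$ trials on the uninformative task and then make the cue informative. In the second task, the two states have arbitrary reward distributions on $[-1,1]$, and the mean in state $x=1$ exceeds the other by $\Delta\mu>0$.

Following Anonymous (2027), we run the second phase by gradient flow, without the cap. Time is scaled so that one step corresponds to time $\eta$. We assume that one head has $\tau=\frac12$. The half-rise time $t_{1/2}$ is the first time that its entry of $p$ is at least $\Delta\mu/4$, half of its target.

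Let $e'$ be the expectile vector of the pooled rewards of the second task, and define

$$g_*=\mathbb E[x\,\psi(r\mathbf 1-e')],\qquad s=|g_*|\ge\Delta\mu/2.$$

For the true expectile loss, $s$ plays the role of the task's singular value.

**Theorem 4.** *(a) In the cRL network, $t_{1/2}=\infty$ if $u_0=-a_0$. If $u_0=a_0$, then almost surely for all sufficiently large $T_1$,*

$$t_{1/2}=\frac{\eta^2\sigma^2}{\Delta\mu}\,T_1\,\big(1+O(\eta)\big).$$

*(b) In a dRL network with $M\ge3$, under (N), for every $\varepsilon>0$ there are $K_\varepsilon,\eta_\varepsilon>0$ such that, for all $\eta\le\eta_\varepsilon$ and all $T_1\ge n_0$,*

$$\Pr\Big(\Big|t_{1/2}-\frac1{2s}\log\frac1\eta\Big|\le K_\varepsilon\Big)\ge1-\varepsilon.$$

The proof is in App. E. Part (a) needs only equal means in the first phase. It thus applies to the reward contingencies of Anonymous (2027), after rescaling, and shows that sampling turns their logarithmic penalty into a linear one.

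The estimate in part (b) involves neither $T_1$ nor $z_0$. After sufficient exposure, the learning rate replaces the initialization scale in setting the transfer time.

## 6 DISCUSSION

A distributional network can transfer better even when the pre-training task has no distributional information to offer about the states. In our setting the advantage comes from the dimension of the error signal. It is absent under full-batch training, and it cannot be seen in the input–output covariance, which is zero.

**Relation to prior work.** The model, the two-phase design and the half-rise time are those of Anonymous (2027). Their theory concerns full-batch training on a squared-loss proxy, and their transfer advantage requires a difference between expectiles. Lyle et al. (2022) preserve learning capacity with auxiliary heads whose targets vary across states, whereas our targets are constant.

The closest work is on gradient noise. Chen et al. (2023) characterize noise-induced attraction in one dimension and give a sufficient condition for attraction in higher dimensions. That condition compares the trace of the diffusion matrix with its radial part. Lemma 1 makes the same comparison after whitening, and uses it to prove repulsion. Ziyin et al. (2023) relate the stability of such saddles to a Lyapunov exponent of the linearized dynamics and solve the rank-one case. Varre et al. (2024) show that label noise reduces rank in a continuous-time linear network, and Ziyin et al. (2024) show that noise changes the balance between layers. Our results give lower bounds, uniform in time, for a nonlinear discrete-time rule, including a case in which the noise at the optimum has rank one.

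Lee et al. (2026) observe, for long-range dependent data, that online expectile estimators retain differences across levels because they filter at different rates. Theorem 3 rests on a related effect. Testing transience with negative powers of the distance is classical (Lamperti, 1960).

**Limitations.** Our results cover two states, a linear network and single-step prediction, and we report no simulations. The update treats input and output almost symmetrically, so we expect three or more input dimensions to protect a cRL network as well. We claim no dRL advantage in that case. For two heads we do not decide whether collapse is complete at fixed $\eta$. Under (F) alone we obtain neither the sharp size of the separation nor a transfer time. The admissible $\eta$ may be very small when the asymmetries are close together.

**Predictions for neuroscience.** In the regime of Theorem 4, the delay caused by uncorrelated pre-exposure grows in proportion to exposure for a classical learner and levels off for a distributional one. Varying the length of pre-exposure could therefore distinguish the two models, even though the cues have identical reward distributions throughout it.

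**Predictions for deep RL.** Our results suggest that sampling noise may contribute to the plasticity of distributional agents. This could be tested by replacing sampled rewards with exact expectile targets, which preserves the targets and removes the reward noise.

## REFERENCES

Anonymous. Representational advantage of distributional reinforcement learning. Under review at ICLR, 2027.

A. G. Baker and N. J. Mackintosh. Excitatory and inhibitory conditioning following uncorrelated presentations of CS and UCS. *Animal Learning & Behavior*, 5:315–319, 1977.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1:19–42, 1973.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

W. Dabney, Z. Kurth-Nelson, N. Uchida, C. K. Starkweather, D. Hassabis, R. Munos, and M. Botvinick. A distributional code for value in dopamine-based reinforcement learning. *Nature*, 577:671–675, 2020.

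J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1:314–330, 1960.

Y. Lee, J. Zummo, and W. B. Wu. Limit theory for online expectile estimation under short and long range dependence. arXiv:2610.16030, 2026.

C. Lyle, M. Rowland, and W. Dabney. Understanding and preventing capacity loss in reinforcement learning. *ICLR*, 2022.

G. Pólya. Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Mathematische Annalen*, 84:149–160, 1921.

M. Rowland, R. Dadashi, S. Kumar, R. Munos, M. G. Bellemare, and W. Dabney. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.

A. Varre, M. Sagitova, and N. Flammarion. SGD vs GD: Rank deficiency in linear networks. *NeurIPS*, 2024.

L. Ziyin, B. Li, T. Galanti, and M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.

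L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.

# APPENDIX

## A ONE-STEP ESTIMATES

Write $\beta=b-e$. Let $\mathbb E_n$ denote expectation given the trials before $n$, and let $\mathcal Df=\mathbb E_n[f_{n+1}-f_n]$. We omit the trial index when it is clear.

**Boundedness.** Every $\psi_m$ has slopes in $[c,2]$, and $|p|\le|z|^2/2\le\frac12$. Each new $b_m$ is a convex combination of $b_m$ and $r-xp_m$. Hence $b$ and $\delta$ are bounded, and one trial multiplies $|z|$ by $1+O(\eta)$.

**Imbalance.** Let $J=|u|^2-a^2$. Before rescaling, a step changes $J$ to

$$J+\eta^2\big(|g|^2a^2-(g^\top u)^2\big)\ \ge\ (1-\eta^2|g|^2)J. \tag{3}$$

Thus $|a|\le|u|$ at all times. Rescaling can only decrease $J$ and $|z|$.

**Drift and covariance.** On the uninformative task, $\mathbb E_ng_m$ is half the mean of $\psi_m(r-b_m-p_m)-\psi_m(r-b_m+p_m)$. Also $|\delta-\delta^0|\le2(|\beta|+|p|)$. Therefore

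$$\mathbb E_ng=-\Gamma p,\qquad \mathbb E_ngg^\top=C+O(|\beta|+|p|), \tag{4}$$

where $\Gamma$ is diagonal, depends on $(p,b)$, and has entries in $[c,2]$. Since $z^\top\hat gz=2g^\top p$ and $\beta^\top\mathbb E_n\psi(r\mathbf 1-b)\le-c|\beta|^2$, we obtain

$$\mathcal D|z|^2\le-c\eta|p|^2+K\eta^2|u|^2,\qquad
\mathcal D|\beta|^2\le-c\eta|\beta|^2+K\eta|p|^2+K\eta^2. \tag{5}$$

Under gradient flow, $J=0$ is conserved and $\frac d{dt}|z|^2=-4p^\top\Gamma p\asymp-|z|^4$. This gives the $1/t$ decay quoted in Sec. 3.

**Condition (N).** Suppose that the support of $P$ is an interval and $\theta^\top C\theta=0$. The function $\sum_m\theta_m\psi_m(r-e_m)$ then vanishes on that interval. The $e_m$ are distinct interior points, and the slope jumps by $2\theta_m(2\tau_m-1)$ at $e_m$. So $\theta_m=0$ whenever $\tau_m\ne\frac12$, and any remaining coefficient must vanish too.

The following inequality is where three dimensions are needed.

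**Lemma 1.** *Let $M\ge3$, let $\Sigma$ be positive definite, and let $0<\kappa\le1/(20\|\Sigma\|)$. Put $y(z)=(\sqrt\kappa\,a,\Sigma^{-1/2}u)$, $R=|y|^2$ and $V=R^{-1/4}$. If $\mathbb Egg^\top=\Sigma$, then for $z\ne0$,*

$$\tfrac12\,\mathbb E\,\nabla^2V(z)[\hat gz,\hat gz]\le-\frac{a^2+\kappa u^\top\Sigma u}{20R}\,V.$$

*Proof.* With $d=y(\hat gz)$, the left side equals

$$-\frac V{4R}\Big(\mathbb E|d|^2-\frac5{2R}\,\mathbb E(y^\top d)^2\Big).$$

We have $\mathbb E|d|^2=Ma^2+\kappa u^\top\Sigma u$. Moreover $y^\top d=a\,g^\top(\Sigma^{-1}+\kappa I)u$, so

$$\mathbb E(y^\top d)^2=a^2\big|(I+\kappa\Sigma)\Sigma^{-1/2}u\big|^2\le(21/20)^2a^2R.$$

The claim follows from $3-\frac52(21/20)^2>\frac15$. ∎

## B COLLAPSE IN THE cRL NETWORK

We prove Theorem 1. The relation $u=\epsilon a$, with $\epsilon=\pm1$, is preserved, and before rescaling a step multiplies $a$ by $1+\eta\epsilon g$. With $\beta$ measured from the common mean,

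$$\mathbb E_n[\epsilon g]=-a^2,\qquad \mathbb E_ng^2=\sigma^2+\beta^2+a^4.$$

The inequality $\sqrt{1+v}\le1+v/2-v^2/16$ for $|v|\le\frac12$ yields

$$\mathbb E_n|a_{n+1}|^{1/2}\le(1-\eta^2\sigma^2/16)\,|a_n|^{1/2}.$$

So $\sum_n|a_n|^{1/2}<\infty$ almost surely, and the cap is eventually inactive. The increments of $\log|a|$ are then $\log(1+\eta\epsilon g)$, with conditional mean

$$-\eta a^2-\tfrac12\eta^2(\sigma^2+\beta^2+a^4)+O(\eta^3).$$

Also $\mathcal D\beta^2=-2\eta\beta^2+O(\eta^2)$. By the strong law for bounded martingale differences, the long-run average of $\beta^2$ is $O(\eta)$. A second application, to $\log|a|$, proves the theorem. ∎

## C LINEARLY INDEPENDENT PREDICTION ERRORS

We prove Theorem 2 and assume (N) throughout.

### C.1 Upper bound on the weights

By Eqs. (3) and (4), Young's inequality and $|u|\le1$,

$$\mathcal DJ\le\eta^2\big(Ka^2-c|u|^2+K|\beta|^2+K|p|^2\big).$$

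Let $U=J+c_1|z|^2+K_1\eta|\beta|^2$, with $c_1$ small and $K_1$ large. Adding Eq. (5) gives, for small $\eta$,

$$\mathcal DU\le-c\eta^2(|u|^2+|\beta|^2)-c\eta|p|^2+K\eta^2a^2+K\eta^3.$$

Since $|p|^2\ge a^4$, the two middle terms sum to at most $K\eta^3$. Hence $\mathcal DU\le-c\eta^2U+K\eta^3$, and so $\mathbb E|z_n|^2\le K(\eta+e^{-c\eta^2n})$. Inserting this into the second inequality of Eq. (5) gives the same bound for $\mathbb E|\beta_n|^2$. Thus

$$\mathbb E|z_n|^2+\mathbb E|\beta_n|^2\le K\eta\qquad(n\ge n_0). \tag{6}$$

### C.2 Lower bound on the weights for $M\ge3$

Take $R$ and $V$ from Lemma 1, with $\Sigma=C$ and $\kappa=1/(20\|C\|)$. Then $R\asymp|z|^2$. Taylor's theorem, Eq. (4) and the lemma show that, where the cap is inactive,

$$\mathcal DV\le\eta^2V\big(-c+K|\beta|+KR/\eta+K\eta\big).$$

To absorb the term in $|\beta|$, let $B=1+K_2\eta|\beta|^2$. Its increments are $O(K_2\eta^2)$, and Eq. (5) gives

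$$\mathcal DB\le K_2\eta^2\big(-c|\beta|^2+K|p|^2+K\eta\big).$$

Choose $K_2$ so that $K|\beta|-cK_2|\beta|^2\le c/4$ for all $\beta$. For a small constant $c_2<\frac12$ and small $\eta$, we get $\mathcal D(VB)\le-c\eta^2VB$ whenever $R\le c_2\eta$.

Now let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $\mathcal V=\eta^{1/4}VB\,\chi(R/\eta)$ and $\zeta=z/\sqrt\eta$. Where $c_2\le R/\eta\le3$, the steps of $\zeta$ have size $O(\eta)$ and mean $O(\eta^2)$. There $\mathcal V\le K$ and $\mathcal D\mathcal V\le K\eta^2$. Where $R/\eta>3$, the function $\mathcal V$ vanishes before and after the step.

Everywhere, then, $\mathcal D\mathcal V\le-c\eta^2\mathcal V+K\eta^2$. Since $\mathcal V_0\le K|z_0|^{-1/2}$,

$$\mathbb E|\zeta_n|^{-1/2}\le K\qquad(n\ge n_0). \tag{7}$$

### C.3 The weights avoid hyperplanes

Equation (7) bounds the whole weight vector. We also need to bound individual linear functions of it. Call a linear map $T$ *safe* if, after enlarging the constant in $n_0$ if necessary,

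$$\lim_{\gamma\to0}\ \limsup_{\eta\to0}\ \sup_{z_0,\;n\ge n_0}\Pr(|T\zeta_n|\le\gamma)=0.$$

**Lemma 2.** *If $M\ge3$, every nonzero linear functional is safe.*

*Proof.* Let $T^+\zeta$ be the matrix of the map $g\mapsto T\hat g\zeta$. We first show that $T$ is safe whenever $T^+$ is.

Fix $\Lambda,\theta>0$ and $t\in(0,1)$, and put $m=n-\lceil t\eta^{-2}\rceil$. We work on the event $\mathcal E=\{|\zeta_m|\le\Lambda,\ |T^+\zeta_m|\ge\theta\}$ and let constants depend on $T,\Lambda,\theta$. Stop the process when $|\zeta_j-\zeta_m|$ first exceeds $1$. Until then its steps have size $O(\eta)$ and mean $O(\eta^2)$. The stopped displacement thus has second moment at most $Kt$, and stopping occurs by trial $n$ with probability at most $Kt$.

If no stopping occurs, then

$$\zeta_n=\zeta_m+\hat S\zeta_m+\rho,\qquad S=\eta\sum_{j=m}^{n-1}x_j\delta^0_j,$$

where $\rho$ is the stopped sum of the terms $\eta(\hat g_j\zeta_j-x_j\hat\delta^0_j\zeta_m)$. Each term has conditional mean $O(\eta^2)$ and size at most $K\eta(|\beta_j|+|p_j|+|\zeta_j-\zeta_m|)$. By Eq. (6),

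$$\mathbb E[|\rho|^2;\mathcal E]\le K(t^2+t\eta).$$

Some coordinate of $T\hat S\zeta_m$ equals $v^\top S$, where $|v|\ge c$ and $v$ is determined before trial $m$. The sum $S$ is independent of that history and has covariance at least $tC$. By the Berry–Esseen theorem, $v^\top S$ falls in any given interval of length $4t^{3/4}$ with probability at most $Kt^{1/4}+K\eta t^{-1/2}$. Together with Chebyshev's inequality for $\rho$, this gives

$$\Pr\big(\mathcal E,\ |T\zeta_n|\le t^{3/4}\big)\le Kt^{1/4}+K\eta t^{-1/2}.$$

Let $\eta\to0$ and then $t\to0$. By Eq. (6) and the safety of $T^+$, we can make $\Pr(\mathcal E^c)$ arbitrarily small through $\Lambda$ and $\theta$. So $T$ is safe.

By Eq. (7), injective maps are safe, and so is $z\mapsto u$ because $|a|\le|u|$. For $Tz=a$ we have $T^+z=u^\top$, so $z\mapsto a$ is safe.

For a general nonzero functional $Tz=w_0a+w_1^\top u$, we have $T^+z=(w_0u+aw_1)^\top$. If $w_0$ or $w_1$ vanishes, this is safe by the cases just treated. Otherwise $T^{++}z=w_0aI+w_1u^\top$. Since $M\ge2$, this matrix vanishes only at $z=0$. Thus $T^{++}$, $T^+$ and $T$ are safe in turn. ∎

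The proof enlarges $n_0$ at most twice, each time by $\lceil\eta^{-2}\rceil$, so a single $n_0$ serves all functionals. Lemma 2 for $z\mapsto a$, together with Eq. (6), proves Theorem 2(b).

### C.4 Two heads

Let $M=2$, $R=u^\top C^{-1}u$, $\ell=\log(R/\eta)$ and $\varrho=a^2/R$. Since $|a|\le|u|$, we have $R\asymp|z|^2$ and $\varrho\le K$. Away from the cap, a step adds $2\eta a\,g^\top C^{-1}u+\eta^2a^2g^\top C^{-1}g$ to $R$.

Expand the logarithm and use Eq. (4). The term (2) vanishes, and the mean of $g$ contributes at most $K_0\eta a^2=K_0\eta^2\varrho e^\ell$ in absolute value. With $E=|\beta|+|p|+\eta$, we get

$$|\mathcal D\ell|\le K_0\eta^2\varrho e^\ell+K\eta^2E,\qquad
\mathbb E_n(\ell_{n+1}-\ell_n)^2=4\eta^2\varrho+O(\eta^2E).$$

Fix $\Lambda,\Lambda'\ge1$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-\Lambda,\Lambda]$, supported in $[-\Lambda-\Lambda',\Lambda+1]$, and satisfying $\chi'\le2/\Lambda'$. Let $F'(\ell)=-\chi(\ell)\exp(-K_0e^\ell)$. Then $F$ is bounded, is constant wherever the cap acts if $\eta$ is small, and satisfies $F''\ge K_0e^\ell|F'|-2/\Lambda'$. Taylor's theorem gives

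$$\mathcal DF(\ell)\ge K_0\eta a^2|F'(\ell)|-K\eta^2/\Lambda'-K_{\Lambda,\Lambda'}\,\eta^2E.$$

Take expectations and average over trials. The left side telescopes, so by Eq. (6),

$$\limsup_{n\to\infty}\frac1n\sum_{j<n}\mathbb E\big[a_j^2/\eta;\ |\ell_j|\le\Lambda\big]\le K_\Lambda/\Lambda'+K_{\Lambda,\Lambda'}\sqrt\eta.$$

For large $\Lambda$, the event $\Delta h_j\ge\varepsilon\sqrt\eta$ forces $\ell_j\ge-\Lambda$. Equation (6) gives $\Pr(\ell_j>\Lambda)\le Ke^{-\Lambda}$ for $j\ge n_0$. Apply Markov's inequality, and let $\eta\to0$, then $\Lambda'\to\infty$, then $\Lambda\to\infty$. This proves Theorem 2(a). ∎

## D FINITELY MANY REWARD OUTCOMES

We prove Theorem 3. We write $O(\eta^\infty)$ for a quantity that is $O(\eta^k)$ for every $k$, and $\|\cdot\|_k$ for the $L^k$ norm. We use the following consequence of the inequality of Burkholder (1973): martingale differences $d_j$ satisfy

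$$\Big\|\sum_jd_j\Big\|_k^2\le K_k\sum_j\|d_j\|_k^2\qquad(k\ge2). \tag{8}$$

### D.1 The fluctuating bias gives full rank

Let $D(r)=\operatorname{diag}(\psi_m'(r-e_m))$, which is defined at every outcome by (F). Consider the linear recursion

$$\bar\delta_n=D(r_n)(r_n\mathbf 1-e-\bar\beta_n),\qquad \bar\beta_{n+1}=\bar\beta_n+\eta\bar\delta_n. \tag{9}$$

By (F), there is $c_0>0$ such that this is the true bias recursion with $p=0$ whenever $|\bar\beta_n|\le c_0$. It contracts by a factor $1-c\eta$ per trial, so a two-sided reward sequence defines a bounded stationary solution. With $\bar D=\mathbb ED(r)$, this solution satisfies

$$\bar\beta_0=\eta\sum_{j\ge1}(I-\eta\bar D)^{j-1}\varepsilon_{-j},\qquad
\varepsilon_n=\delta^0_n-(D(r_n)-\bar D)\bar\beta_n. \tag{10}$$

The $\varepsilon_n$ are bounded martingale differences. Hence $\mathbb E\bar\beta_0=0$ and $\|\bar\beta_0\|_k\le K_k\sqrt\eta$. The same moment bound holds for solutions started at zero.

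Let $r^+$ be the largest outcome and $D_+=D(r^+)=\operatorname{diag}(2\tau_m)$. If all entries of $d\in\mathbb R^M$ are at least a fixed positive constant, then

$$\max_{0\le j<M}\big|\theta^\top(I-\eta D_+)^jd\big|\ge c\eta^{M-1}|\theta|\qquad(\theta\in\mathbb R^M). \tag{11}$$

Indeed, the $i$th finite difference of this sequence at $j=0$ is $\theta^\top(-\eta D_+)^id$, and the Vandermonde matrix of the numbers $2\tau_m$ is invertible.

With probability at least $c$, the vector $\bar\beta_0$ is small and $r_0=\dots=r_{M-1}=r^+$. On this event $\bar\delta_j=(I-\eta D_+)^j\bar\delta_0$, and the entries of $\bar\delta_0$ are bounded below. Stationarity and Eq. (11) then give

$$\bar C:=\mathbb E\bar\delta_0\bar\delta_0^\top\succeq c\eta^{2M-2}I. \tag{12}$$

### D.2 Moments of the whitened errors

**Lemma 3.** *For every $k\ge2$, $\|\bar C^{-1/2}\bar\delta_0\|_k\le K_k$, uniformly in small $\eta$.*

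*Proof.* Consider random variables $f=f_0(r_0)+f_1(r_0)^\top\bar\beta_0$, and put $[f]=\max_r(|f_0(r)|+|f_1(r)|)$. We show by induction on $q$ that

$$\|f\|_k^2\le K_{k,q}\big(\|f\|_2^2+\eta^q[f]^2\big). \tag{13}$$

The case $q=0$ follows from boundedness. For the inductive step it suffices to treat $f=\theta^\top\bar\beta_0$, because $r_0$ takes finitely many values and is independent of the centered vector $\bar\beta_0$.

Let $\theta_j=(I-\eta\bar D)^{j-1}\theta$. Each $\theta_j^\top\varepsilon_0$ is of the form covered by Eq. (13). By Eqs. (8) and (10) and stationarity,

$$\|\theta^\top\bar\beta_0\|_k^2\le K\eta^2\sum_j\big(\|\theta_j^\top\varepsilon_0\|_2^2+\eta^q|\theta_j|^2\big)
\le K\big(\|\theta^\top\bar\beta_0\|_2^2+\eta^{q+1}|\theta|^2\big).$$

The last step uses orthogonality of martingale differences and $\sum_j|\theta_j|^2\le K|\theta|^2/\eta$. This proves Eq. (13). Taking $q=2M-2$ and using Eq. (12) gives $\|\theta^\top\bar\delta_0\|_k\le K_k\|\theta^\top\bar\delta_0\|_2$ for every $\theta$. ∎

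Divide the trials into blocks of length $L=\lceil\eta^{-3/2}\rceil$, so that block $i$ starts at trial $iL$. For $i\ge1$, let $(\tilde\beta,\tilde\delta)$ solve Eq. (9) from $\tilde\beta=0$ at trial $(i-1)L$, and put $\xi_n=\bar C^{-1/2}\tilde\delta_n$. Let $\mathcal G_i$ be the event that $|\tilde\beta_n|\le c_0$ throughout blocks $i-1$ and $i$, and that

$$\Big\|\frac1L\sum_{n\in\text{block }i}\xi_n\xi_n^\top-I\Big\|\le\eta^{1/16}. \tag{14}$$

This event depends only on the rewards in these two blocks. We claim that $\Pr(\mathcal G_i^c)=O(\eta^\infty)$.

The condition on $\tilde\beta$ follows from its moment bound and a union bound. For Eq. (14), let $m=\lceil\eta^{-5/4}\rceil$ and recompute each $\xi_n$ from a solution started at zero at trial $n-m$. By contraction and Eq. (12), the result is within $O(\eta^\infty)$ of both $\xi_n$ and its stationary version. The recomputed variables are independent along each residue class modulo $m+1$. Apply Lemma 3 and Eq. (8) to each class. The left side of Eq. (14) then has $L^k$ norm at most $K_k\sqrt{m/L}\le K_k\eta^{1/8}$. Markov's inequality proves the claim.

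### D.3 Repulsion over one block

Take $y$ and $V=|y|^{-1/2}$ from Lemma 1, with $\Sigma=\bar C$ and a small constant $\kappa$. Define the norm $\nu(z)=(a^2+u^\top\bar Cu)^{1/2}$. Equation (12) and direct computation give

$$c\eta^M|y|\le|z|\le K|y|,\qquad c\eta^{2M}|y|\le\nu\le K|y|,\qquad
|y(\hat gz)|\le K|\bar C^{-1/2}g|\,\nu(z). \tag{15}$$

We first compare the true errors with $\tilde\delta$. On $\mathcal G_i$, the slope bounds for $\psi$ give

$$|\beta_{n+1}-\tilde\beta_{n+1}|\le(1-c\eta)|\beta_n-\tilde\beta_n|+2\eta|p_n|.$$

For $0<\alpha\le1$ we have $|p_{n-j}|\le|z_{n-j}|^\alpha\le e^{K\alpha\eta j}|z_n|^\alpha$. Choose $\alpha$ with $K\alpha\le c/2$ and sum the geometric series. Throughout block $i$,

$$|\delta_n-\tilde\delta_n|\le K|z_n|^\alpha+O(\eta^\infty). \tag{16}$$

Now condition on the history before block $i$ and on the rewards within it. The inputs $x_n$ remain independent fair signs. Suppose that $\mathcal G_i$ holds and that $|z_{iL}|\le\eta^A$, for a large constant $A$. Write $y_*$ and $\nu_*$ for the values at the start of the block, and put $t=L\eta^2\asymp\sqrt\eta$.

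Stop when $|y-y_*|$ first exceeds $|y_*|/2$, and let $Y_n$ be the stopped displacement $y-y_*$. Until stopping, $|z_n|\le K\eta^{A-M}$. By Eqs. (15) and (16), if $A$ is large enough, each increment of $y$ equals

$$\eta x_n\,y(\hat{\tilde\delta}_nz_n)+O(\eta^3\nu_*^2/|y_*|).$$

The main terms are martingale differences bounded by $K\eta|\xi_n|(\nu_*+|Y_n|)$. By Eq. (14), $\eta^2\sum_n|\xi_n|^2\le Kt$. Equation (8) therefore gives

$$\max_n\|Y_n\|_k\le K_k\sqrt t\,\big(\nu_*+\max_n\|Y_n\|_k\big),$$

and hence $\max_n\|Y_n\|_k\le K_k\sqrt t\,\nu_*$ for small $\eta$. In particular, stopping has probability $O(\eta^\infty)$. Single steps are at most $K\sqrt t\,|y_*|$, so $|Y_n|\le\frac34|y_*|$ throughout.

Let $Y$ be the final stopped displacement. Replacing $z_n$ by $z_{iL}$ in the main terms changes $Y$ by $O(t\nu_*)$ in $L^2$. By Eq. (14),

$$|\mathbb EY|\le Kt\eta\,\nu_*^2/|y_*|,\qquad
\mathbb EYY^\top=t\,\mathbb E\big[y(\hat gz_{iL})\,y(\hat gz_{iL})^\top\big]+O(t\eta^{1/16}\nu_*^2),$$

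where $g$ is any random vector with $\mathbb Egg^\top=\bar C$. Expand $|y_*+Y|^{-1/2}$ to second order. The expected relative remainder is $O(t^{3/2}\nu_*^3/|y_*|^3)$. Lemma 1 and Eq. (15) yield

$$\mathbb E|y_*+Y|^{-1/2}\le\big(1-ct\,\nu_*^2/|y_*|^2\big)|y_*|^{-1/2}\le(1-\gamma)|y_*|^{-1/2},\qquad \gamma=\eta^{4M+1}. \tag{17}$$

### D.4 From blocks to all trials

Equation (4) and Taylor's theorem give $\mathbb E_n|z_{n+1}|^{-1}\le(1+K\eta^2)|z_n|^{-1}+K$, also when the cap acts. Hence

$$\mathbb E_n|z_{n+j}|^{-1}\le K\big(|z_n|^{-1}+L\big)\qquad(j\le2L). \tag{18}$$

Let $v_i=\mathbb EV(z_{iL})$. We split $v_{i+1}$ into three parts.

1. The event $|z_{iL}|>\eta^A$ contributes at most $\eta^{-K}$, by Eqs. (15) and (18).
2. The event that $|z_{iL}|\le\eta^A$, that $\mathcal G_i$ holds and that no stopping occurs contributes at most $(1-\gamma)v_i$, by Eq. (17).
3. The remaining event has probability $O(\eta^\infty)$ given the history before block $i-1$. By conditional Cauchy–Schwarz and Eqs. (15) and (18), it contributes $O(\eta^\infty)(v_{i-1}+1)$.

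Thus $v_{i+1}\le(1-\gamma)v_i+\frac\gamma2v_{i-1}+\eta^{-K}$, which implies $\limsup_iv_i\le2\eta^{-K}/\gamma$. Equation (18) and Jensen's inequality extend the bound to the trials inside blocks. So $\limsup_n\mathbb E|z_n|^{-1/2}\le\eta^{-K}$ for a larger $K$. Markov's inequality gives the first claim of Theorem 3.

For the second claim, average Eq. (5) over trials. The long-run averages of $\mathbb E|p_n|^2$, and then of $\mathbb E|\beta_n|^2$, are $O(\eta)$. So the following event has long-run average probability at least $c$: the bias error $|\beta_n|$ is below a small constant, $|z_n|\ge\eta^K$, and the next $M$ rewards equal $r^+$.

On this event let $a_*=\max_{0\le j\le M}|a_{n+j}|$. We may assume that $a_*$ is below a small constant, since otherwise there is nothing to prove. For $j<M$, the update of $a$ gives $|\delta_{n+j}^\top u_{n+j}|\le Ka_*/\eta$. The other updates give

$$u_{n+j}=\lambda_ju_n+O(\eta a_*),\qquad
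\delta_{n+j}=(I-\eta D_+)^jD_+(r^+\mathbf 1-b_n)+O(a_*),$$

where the scalar $\lambda_j=1+O(\eta)$ accounts for the cap. Equation (11) with $\theta=u_n$ now gives $a_*\ge c\eta^M|u_n|\ge c\eta^{M+K}$. Each trial lies in at most $M+1$ such windows. Enlarging $K$ proves the second claim. ∎

## E THE TRANSFER TIME

### E.1 The cRL network

If $u=-a$, then $p\le0$ forever. If $u=a$, then $\dot p=2p(\Delta\mu/2-p)$ whatever the bias. For small $p(0)$,

$$t_{1/2}=\frac1{\Delta\mu}\log\Big(\frac{\Delta\mu}{2p(0)}-1\Big).$$

Since $p(0)=\Delta h_{T_1}^2/4$, Theorem 1 gives Theorem 4(a).

### E.2 The dRL network

Let $f(p,b)$ be the expected loss on the second task. It is strongly convex, and its gradient is $2$-Lipschitz. With $G=-\nabla_pf$, the flow is $\dot z=\hat Gz$ and $\dot b=-\nabla_bf$. At $(0,e')$ we have $G=g_*$ and $\nabla_bf=0$.

**Lemma 4.** *There is a vector $w\ne0$ with the following property. For every $\gamma>0$ there are $\epsilon_\gamma,K_\gamma>0$ such that, if initially $|a|\le|u|$, $|z|+|b-e|\le\epsilon_\gamma$ and $|w^\top z|\ge\gamma|z|>0$, then*

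$$\big|t_{1/2}-s^{-1}\log(1/|z(0)|)\big|\le K_\gamma.$$

*Proof.* **Linearized flow.** Let $\tilde b(t)$ solve $\dot b=-\nabla_bf(0,b)$ from $e$. It converges exponentially to $e'$. Let $\Phi(t,t')$ be the propagator of $\dot z=\hat G(0,\tilde b(t))z$.

The matrix $\hat g_*$ has eigenvalues $s$, $0$ and $-s$. Its top eigenvalue is simple, with unit eigenvector $v=(1,g_*/s)/\sqrt2$. The coefficient $\hat G(0,\tilde b(t))$ differs from $\hat g_*$ by an integrable function, so $\|\Phi(t,t')\|\le Ke^{s(t-t')}$.

By variation of constants, $e^{-s(t-t')}\Phi(t,t')$ converges as $t\to\infty$ to a matrix with range in $\mathbb Rv$. This limit tends to $vv^\top$ as $t'\to\infty$, so it is nonzero for large $t'$. Since $\Phi(t',0)$ is invertible, $e^{-st}\Phi(t,0)\to vw^\top$ for some $w\ne0$.

**Leaving the origin.** For the true flow, $\frac d{dt}|b-\tilde b|\le-c|b-\tilde b|+K|p|$. Therefore

$$H(t):=\int_0^t|G(p,b)-G(0,\tilde b)|\le K\Big(|b(0)-e|+\int_0^t|z|^2\Big),
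\qquad |z(t)|\le Ke^{st+H(t)}|z(0)|.$$

Fix a small $\rho>0$, take $\epsilon_\gamma\le\rho^2$, and define $t_1$ by $e^{st_1}|z(0)|=\rho$. As long as $H\le1$ and $t\le t_1$, the two inequalities give $H\le K\rho^2<1$. By continuity, $H\le K\rho^2$ and $|z|\le K\rho$ on all of $[0,t_1]$. In particular $t_{1/2}>t_1$.

Let $\lambda=w^\top z(0)/|z(0)|$. If $\epsilon_\gamma$ is small enough, then $t_1$ is large, and variation of constants gives

$$z(t_1)=\Phi(t_1,0)z(0)+O(\rho^3)=\rho\lambda v+O(\rho^3).$$

At that time $g_*^\top p=\frac s2\rho^2\lambda^2+O(\rho^4)$ and $|p|+|b-e'|\le K\rho^2$. Choosing $\rho$ small in terms of $\gamma$, we obtain

$$f(p,b)\le f(0,e')-g_*^\top p+|p|^2+|b-e'|^2\le f(0,e')-s\gamma^2\rho^2/4.$$

**Convergence.** The loss never increases, and convexity gives $f(p,b)\ge f(0,e')-s|p|$. Thus $|p|\ge\gamma^2\rho^2/4$ after $t_1$. The flow conserves $J\in[0,1]$, and $|p|^2=a^2(a^2+J)$, so $a^2\ge c_\gamma$ as well. By strong convexity,

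$$-\dot f\ge a^2|\nabla_pf|^2+|\nabla_bf|^2\ge c_\gamma(f-\min f).$$

Hence $(p,b)$ converges exponentially to the minimizer, where the mean head's entry of $p$ is $\Delta\mu/2$. This gives $t_{1/2}\le t_1+K_\gamma$. ∎

Finally, apply Eqs. (6) and (7), and Lemma 2 with the functional $w$. For suitable $\gamma$ and $K_\varepsilon$, all small $\eta$ and all $T_1\ge n_0$, the following holds with probability at least $1-\varepsilon$: the pre-trained network satisfies the hypotheses of Lemma 4, and $K_\varepsilon^{-1}\sqrt\eta\le|z_{T_1}|\le K_\varepsilon\sqrt\eta$. This proves Theorem 4(b). ∎
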